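\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\d{\mathrm d}
\def\Fc{\mathcal F}\def\Ec{\mathcal E}\def\Sc{\mathcal S}\def\Bc{\mathcal B}\def\Mc{\mathcal M}
\def\bx{\boldsymbol x}\def\Var{\operatorname{Var}}

\begin{document}
\title{When does the Schr\"odinger bridge for time series\\ start replaying its training data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel Schr\"odinger bridge generator of Hamdouche, Henry-Labord\`ere and Pham weights $M$ training paths by their proximity to the whole generated history. We show that from a random date $\tau$ on it copies a single training path, and we find the limit law of $\tau$. For hidden Markov data with two-sided density bounds and a fixed bandwidth, $\tau\sim\ln M/\lambda$, where $\lambda$ is a relative entropy rate. The fluctuations have order $\sqrt{\ln M}$. Conditionally on the training set, they converge to the sum of a Gaussian variable and a multiple of an independent variable with survival function $(1-\Phi)^\kappa$.

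The exponent $\kappa$ exceeds one for all small bandwidths, so that the limit is not Gaussian. For independent observations and the plug-in drift we compute it in closed form. Finally, a finite-sample bound shows that replay occurs at the sizes used in the original GARCH experiment.
\end{abstract}

\section{Introduction}

Synthetic time series are used to enlarge short historical records, for instance to train hedging strategies or to build stress tests. They serve this purpose only if they contain scenarios that the record does not. Tests on marginals, correlations and quadratic variation cannot check this, since a generator that returns a training path at random passes all of them.

The {\it Schr\"odinger bridge for time series} (SBTS) of Hamdouche, Henry-Labord\`ere and Pham \cite{HHP} is a diffusion whose path-dependent drift is estimated by kernel regression. It was extended to jumps in \cite{DPZ} and benchmarked in \cite{ABCP}, where it is also observed that the kernel weights tend to vanish on long series. The available theory keeps the number of dates fixed: see \cite{MP} for {\it minimax drift estimation}, and \cite{SSS} for {\it convergence of a regularized Euler scheme}. Copying has been studied for other models. {\it Diffusion models} \cite{BBBM} and {\it kernel density estimators} \cite{BM} collapse onto a few training points when an entropy exceeds $\ln M$, as in the random energy model \cite{BKL,BBM}. For {\it sequential flow matching}, \cite{LLME} identifies trajectory replay, and \cite{AT} locates its onset at scale $\ln M$ up to constants. The thresholds in these works are of first order, and concern a query point drawn from a prescribed law.

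In this paper, we ask for how many dates SBTS keeps recombining its training paths. We prove that it ends up following one of them forever, and we determine the law of the date at which this starts, including its fluctuations (Theorem \ref{main}). The transition is abrupt: until then, the output agrees at almost all dates with a stationary chain whose law does not involve the training set.

The first-order term is the entropy criterion that \cite{BBBM,BM} would suggest. What is particular to SBTS is that the query is produced by the weights themselves. A training path that has just been copied matches the output exactly, so it receives the largest possible kernel factor. This reinforcement recalls monopoly in urn models \cite{Ol}. It multiplies the Gaussian hazard rate in the critical window by a constant $\kappa$, and so changes the type of the limit law. To our knowledge, neither this law nor the first-order threshold had been obtained for SBTS.

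We then show that $\kappa>1$ for every admissible data law once the bandwidth is small, and compute $\kappa$ for independent observations. These results concern the exact diffusion with estimated drift. A last, elementary bound also covers unbounded data and the Euler scheme.

\section{Problem formulation}

Let $t_n=n\Delta$, and let $X^m=(X^m_n)_{n\ge1}$, $m=1,\dots,M$, be independent copies of an $\R^d$-valued time series, with $X_0^m=0$. We take infinite series; a generator with horizon $N$ returns the first $N$ values. Write $\bx_n=(x_1,\dots,x_n)$. The generator of \cite{HHP} returns $\hat x_n=\hat X_{t_n}$, where $\hat X_0=0$ and $\hat X$ is a Brownian motion with drift $\hat{\rm a}(t,\hat X_t;\hat\bx_n)$ on $[t_n,t_{n+1})$:
\begin{gather}
\hat{\rm a}(t,x;\bx_n)=\frac1{t_{n+1}-t}\,\frac{\sum_m(X^m_{n+1}-x)F^m_n(t,x)K^m_n}{\sum_mF^m_n(t,x)K^m_n},
\qquad K^m_n=\prod_{j=1}^nK\Big(\frac{x_j-X^m_j}h\Big),\label{drift}\\
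F^m_n(t,x)=\exp\Big(-\frac{|X^m_{n+1}-x|^2}{2(t_{n+1}-t)}+\frac{|X^m_{n+1}-X^m_n|^2}{2\Delta}\Big).\notag
\end{gather}
Here $K(u)=(1-|u|^2)_+^\beta$ with $\beta>0$; $\beta=1$ in \cite{HHP} and $\beta=2$ in \cite{ABCP}. We also treat the {\it plug-in drift} of \cite{MP}, in which $X^m_n$ is replaced by $x_n$ in $F^m_n$. Set $\Gamma^m_n=F^m_n(t_n,\hat x_n)$, which equals $1$ for the plug-in drift.

Empirical bridge drifts are known to end at training points, see e.g.\ \cite{LLY}. Here this makes the generator a variant of the local bootstrap of \cite{PP}.

\begin{prop}\label{splice}
Given the training set, $\hat X$ is well defined for all times, and $\hat x_n=X_n^{I_n}$ for random labels $I_n$ such that
\begin{equation}\label{select}
\P\big[I_{n+1}=m\,\big|\,\text{training set},I_1,\dots,I_n\big]=\frac{K^m_n\Gamma^m_n}{\sum_{m'}K^{m'}_n\Gamma^{m'}_n}.
\end{equation}
\end{prop}
\begin{proof}
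Suppose that some $K^m_n$ is positive, and let $g_t$ be the heat kernel. Then $\hat{\rm a}=\nabla_x\ln\sum_mc_m\,g_{t_{n+1}-t}(X^m_{n+1}-x)$, with $c_m\,g_\Delta(X^m_{n+1}-\hat x_n)=K^m_n\Gamma^m_n$. This drift is Lipschitz in $x$ on compact subintervals of $[t_n,t_{n+1})$. The unique solution is the corresponding Doob transform of Brownian motion, that is, the mixture with weights \eqref{select} of the Brownian bridges from $\hat x_n$ to $X^m_{n+1}$. The chosen label has $K^m_{n+1}=K^m_n>0$, so we can iterate.
\end{proof}

A label $m$ is {\it used} at date $n$ if $I_n=m$, {\it fresh} at $n$ if $m\notin\{I_1,\dots,I_n\}$, and {\it alive} at $n$ if $K^m_n>0$. Our goal is to find the law of the {\it replay date}
\[
\tau=\inf\{n\ge1:\ I_j=I_n\text{ for all }j\ge n\}.
\]
Except in Section \ref{sec:garch}, we make the following assumption.

\medskip\noindent{\bf (H)} $X_n=\varphi(Y_n)$, where $Y$ is a homogeneous Markov chain on a standard Borel space. Its initial density and its transition density $p(y,z)$ with respect to a probability $\nu$ are bounded above and away from zero. The map $\varphi$ takes values in a compact convex set $D\subset\R^d$ with nonempty interior, and $\nu\circ\varphi^{-1}$ has a Lebesgue density bounded above and away from zero on $D$. The bandwidth satisfies $0<h<\operatorname{diam}(D)/2$.

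\medskip
The series $X$ need not be Markov. We denote by $\mu$ the law of $Y$, and by $Y^m$ the chain behind $X^m$. We set $k(x,y)=K((x-\varphi(y))/h)$, and write $\Gamma^m_n=\Gamma(\hat x_n,Y^m_n,Y^m_{n+1})$. At the initial date, $\Gamma=1$ and $p$ stands for the initial density.

\section{Limit law of the replay date}

For a past $\bx=\bx_n\in D^n$, define the normalized weight and the law that it induces:
\[
W_n=\frac{\prod_{j\le n}k(x_j,Y_j)}{\E_\mu\prod_{j\le n}k(x_j,Y_j)},\qquad Q^{\bx}=W_n\,\mu,\qquad S_n=\ln W_n .
\]
Let $A_n(\bx)$ and $V_n(\bx)$ be the mean and the variance of $S_n$ under $Q^{\bx}$. Thus $A_n$ is the relative entropy of $Q^{\bx}$ with respect to $\mu$. Set
\[
\bar k(\bx;x')=\E_{Q^{\bx}}\int p(Y_n,z)k(x',z)\,\nu(\d z),\qquad
\gamma(\bx)\,q(\bx;z)=\E_{Q^{\bx}}\big[\Gamma(x_n,Y_n,z)\,p(Y_n,z)\big],
\]
where $\gamma(\bx)$ makes $q(\bx;\cdot)\nu$ a probability. The {\it population chain} extends a past $\bx$ by $\varphi(z)$, with $z$ drawn from $q(\bx;\cdot)\nu$. We shall see that these definitions extend to infinite pasts, that this chain has a unique stationary version $(\bar x_n)_{n\in\mathbb Z}$, and that the limits
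\[
\lambda=\lim\frac{\E A_n(\bar\bx_n)}n>0,\qquad v=\lim\frac{\E V_n(\bar\bx_n)}n>0,\qquad\tilde v=\lim\frac{\Var A_n(\bar\bx_n)}n\ge0
\]
exist.

The last constant describes one path competing against the population. Fix $w>0$ and a past $\bx$, indexed so as to end at date $0$. Write $x_{\le j}$ for the past up to $j$, and let
\begin{equation}\label{tagged}
w_0=w,\qquad w_{j+1}=w_j\,\frac{k(x_{j+1},Y_{j+1})}{\bar k(x_{\le j};x_{j+1})},\qquad
\chi^*_j=\frac{w_j\Gamma(x_j,Y_j,Y_{j+1})}{\gamma(x_{\le j})+w_j\Gamma(x_j,Y_j,Y_{j+1})}.
\end{equation}
In the {\it tagged process}, $(Y_j)_{j\le0}$ has law $Q^{\bx}$, and $w_j$, $j<0$, is obtained by solving \eqref{tagged} backwards. For $j\ge0$, we draw $Y_{j+1}$ from $p(Y_j,\cdot)\nu$. With probability $\chi^*_j$ the tagged path is used at date $j+1$, and $x_{j+1}=\varphi(Y_{j+1})$. Otherwise $x_{j+1}$ is an independent step of the population chain. Define
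\begin{equation}\label{kappa}
\psi_{R,r}(\bx)=\int_{e^{-R}}^{e^R}\E\Big[\prod_{j=-r}^{-1}(1-\chi^*_j);\ \text{used at date }1,\ w_r>0\Big]\frac{\d w}{w^2},
\qquad\kappa_{R,r}=\frac{\E\,\psi_{R,r}(\bar x_{\le0})}{\lambda},
\end{equation}
and $\kappa=\lim_{R\to\infty}\lim_{r\to\infty}\kappa_{R,r}$. Both limits are monotone. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

\begin{thm}\label{main}
Assume {\rm(H)}. For either drift, $\tau<\infty$ almost surely and $0<\kappa<\infty$. As $M\to\infty$:
\begin{enumerate}
\item[(i)] We have the convergence in law
\[
\frac{\lambda\tau-\ln M}{\sqrt{\ln M/\lambda}}\ \Longrightarrow\ \sqrt v\,\Theta+\sqrt{\tilde v}\,\mathcal N,\qquad\P[\Theta>t]=\bar\Phi(t)^\kappa,
\]
where $\mathcal N$ is standard normal and independent of $\Theta$.
\item[(ii)] The conditional distribution function of the left-hand side given the training set converges to the same limit, uniformly, in probability.
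\item[(iii)] The output can be coupled with $\bar x$ so that $\#\{n\le\tau:\hat x_n\ne\bar x_n\}=O_\P((\ln M)^{1/5})$.
\end{enumerate}
\end{thm}

\begin{rem}\label{nongauss}
Avoiding replay over $N$ dates thus takes $e^{\lambda N+O(\sqrt N)}$ training paths. The limit is Gaussian if and only if $\kappa=1$. Indeed $\ln\P[\Theta>t]\sim-\kappa t^2/2$ and $\ln\P[\Theta<-t]\sim-t^2/2$ as $t\to\infty$, and by Cram\'er's theorem the independent summands of a Gaussian variable are Gaussian.
\end{rem}

The proof occupies the rest of this section. We remove one training path, and compute the probability that it takes over when it is put back. This is the idea of the cavity method \cite{MPV}, and it yields a closed equation for the law of $\tau$.

Constants $c,C>0$ and $\theta\in(0,1)$ depend only on the model and may change from line to line. Subscripts show further dependence, and ``whp'' means with probability tending to one.

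\subsection{Weights along a fixed sequence}

Each $x\in D$ is the vertex of a cone in $D$ of fixed height and aperture. It is also at distance more than $h$ from a subset of $D$ of volume at least $c$. Hence, for all $x$ and $y$,
\begin{equation}\label{basic}
c\le\int k(x,z)p(y,z)\,\nu(\d z)\le\int1_{k(x,z)>0}\,p(y,z)\,\nu(\d z)\le\theta,\qquad c\le\Gamma\le C,
\end{equation}
and the law of $\ln k(x,\cdot)$ under $\nu$ is at least $c$ times the uniform law on a fixed compact interval. In particular $W_{n+1}\le CW_n$, and $\mu[W_n>0\,|\,Y_1,\dots,Y_j]\le\theta^{n-j}$.

Call a bounded function on $D^{\mathbb Z}$ {\it regular} if it changes by at most $C\theta^r$ when entries at distance more than $r$ from the origin are altered. Let $T$ be the shift.

\begin{lem}\label{fixed}
The following hold uniformly in $x\in D^{\mathbb Z}$, with $Q=Q^{\bx_n}$.
\begin{enumerate}
\item[(a)] The law under $Q$ of a block of consecutive $Y_j$ changes by at most $C\theta^r$ in total variation if we condition on coordinates, or alter, add or delete entries of $\bx_n$, at distance more than $r$ from the block.
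\item[(b)] $A_n$ and $V_n$ lie in $[cn,Cn]$. There are regular functions $a,a'$ with $A_n=\sum_{j=1}^na(T^jx)+O(1)$ and $V_n=\sum_{j=1}^na'(T^jx)+O(1)$.
\item[(c)] For $w>0$, $\ \sum_{j=0}^n\mu[W_j\ge w]\le Cw^{-1}Q[W_n\ge cw]$.
\item[(d)] $\sup_b|Q[S_n\le b]-\Phi((b-A_n)/\sqrt{V_n})|\to0$. For fixed $R,r$, uniformly over $b\in\R$ and measurable $g(s,\cdot)$ bounded by $1$ and vanishing for $|s|>R$,
\[
\sqrt{V_n}\,\E_Q\,g(S_n-b,Y_{n-r},\dots,Y_n)=\Phi'\Big(\frac{b-A_n}{\sqrt{V_n}}\Big)\int\E_Q\,g(s,Y_{n-r},\dots,Y_n)\,\d s+o(1).
\]
In particular $Q[b\le S_n\le b+1]\le C/\sqrt n$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) This is the usual forgetting property of hidden Markov models \cite{CMR}. Under $Q$, the sequence $Y$ is Markov, and the law of $Y_j$ given any other coordinates lies between $c$ and $C$ times $k(x_j,\cdot)\nu$. Given its two neighbouring coordinates, an interval has a law that involves only the $x_j$ inside it, and its forward and backward transitions contract total variation by $1-c$. Changing one neighbour at a time gives (a). Consequently $Q^{\bx}$, $\bar k$, $\gamma$ and $q$ extend to infinite sequences.

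(b) The variables $l_j=\ln k(x_j,Y_j)\le0$ satisfy $Q[l_j<-u]\le Ce^{-u}$. By H\"older's inequality, (a) therefore gives exponential bounds for their covariances, and for the effect of remote entries on their means and covariances. So we may take $a(x)=\E_{Q^x}l_0-\ln\bar k(x_{\le-1};x_0)$ and $a'(x)=\sum_j{\rm Cov}_{Q^x}(l_0,l_j)$. As $Q$ lives on a set of $\mu$-measure at most $\theta^n$, we have $A_n\ge cn$. Given the even coordinates, the odd $l_j$ are independent with variance at least $c$, so $V_n\ge cn$.

(c) Write $\E_\mu[W_n|Y_1,\dots,Y_j]=W_jf_j(Y_j)$. The bounds on $p$ give $\sup f_j\le C\inf f_j$. Since $\E_\mu W_j=\E_\mu W_n=1$, we get $f_j\ge2c$ for some $c$. On $\Bc=\{\max_{j\le n}W_j\ge w\}$, stopping at the first passage gives $\E_\mu[W_n;\Bc]\ge2cw\,\mu[\Bc]$. Hence $Q[W_n\ge cw]\ge cw\,\mu[\Bc]$. After the first passage, $W$ stays positive for a bounded expected time.

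(d) We use Dobrushin's theorem \cite[Theorem 1.1]{SV}. It states that, for an array of Markov chains whose transitions contract total variation by $1-c$, a standardized sum of functions of the successive states is asymptotically normal, provided that these functions are bounded by $C_n$, with $C_n^2$ negligible against the sum of their variances. Truncating the $l_j$ at $-3\ln n$ changes $S_n$ by $o(1)$ in $L^2$. The first claim follows, uniformly because the array is arbitrary.

Now condition on $Y_{n-r},\dots,Y_n$. Given also the odd coordinates, the even $l_j$, $j<n-r$, are independent, and each has a uniform component of mass $c$ on a fixed interval. Up to an exponentially small mass, the conditional law of $S_n$ is thus a mixture of translates of sums of at least $cn$ independent uniforms. By Fourier inversion, this part has a density that is bounded by $C/\sqrt n$ and is $C/n$-Lipschitz. The normal limit persists under the conditioning when $\sum_{j\ge n-r}|l_j|\le n^{1/4}$, which holds whp. Indeed, the last $n^{1/4}$ terms are then negligible, and (a) applies to the others. The standardized densities are uniformly Lipschitz, so they converge uniformly to $\Phi'$. It remains to integrate against $g$.
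\end{proof}

By (a) and \eqref{basic}, two pasts sharing their last $r$ entries give population transitions at distance at most $\epsilon_r=(1-c)\wedge C\theta^r$ in total variation. Couple two population chains maximally at each step, as in \cite{BFG}. A run of agreements has length $r$ with probability at most $\epsilon_r$, and is infinite with probability at least $\prod_r(1-\epsilon_r)>0$. So the last disagreement has an exponential tail, uniformly in the two pasts. This gives existence and uniqueness of $\bar x$, and its exponential $\phi$-mixing.

Let $f$ be regular. The same coupling shows that revealing $\bar x_{i'}$ after its past moves the conditional mean of $f(T^i\bar x)$ by at most $C\theta^{|i-i'|}$. Azuma's inequality gives
\begin{equation}\label{azuma}
\P\Big[\Big|\sum_{j<i\le n}\big(f(T^i\bar x)-\E f(\bar x)\big)\Big|>u\sqrt{n-j}\Big]\le2e^{-c_fu^2}.
\end{equation}
Moreover, the central limit theorem holds, with convergence of the variance, for bounded functions of an exponentially $\phi$-mixing sequence that are approximable at an exponential rate by functions of finite blocks \cite[Theorem 21.1]{Bi}. Thus $\lambda=\E a(\bar x)$, $v=\E a'(\bar x)$, and
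\begin{equation}\label{envclt}
\big(A_n(\bar\bx_n)-\lambda n\big)/\sqrt n\ \Longrightarrow\ \sqrt{\tilde v}\,\mathcal N .
\end{equation}

From now on, $L=\ln M$, $\ell=\lceil L^{1/10}\rceil$, $\bar n=\lceil C_0L\rceil$, and
\[
G_n=Q^{\bx_n}[S_n\le L],\qquad u_n=\frac{A_n-L}{\sqrt{V_n}},\qquad b_n=\frac1L+Q^{\bx_n}\big[|S_n-L|\le C_1\ell\big],
\]
where $C_0,C_1$ are large constants. There is $c_1>0$ such that $W_n\le\sqrt M$ and $G_n=1$ for $n\le c_1L$. By Lemma \ref{fixed}, uniformly in $x$ and $1\le n\le2\bar n$,
\begin{equation}\label{G}
G_n=\bar\Phi(u_n)+o(1),\qquad\max_{j\le2\ell}|G_{n+j}-G_n|=o(1),\qquad b_n=o(1),\qquad\sum_{n\le2\bar n}b_n\le C\ell .
\end{equation}
For the last bound, (c) gives $\sum_nQ^{\bx_n}[b\le S_n\le b+1]\le e^{b+1}\sum_n\mu[W_n\ge e^b]\le C$.

Unless stated otherwise, all these quantities are now evaluated along $\hat x$, and $W^m_n$ is the weight of $Y^m$. Let $\Fc_n$ be generated by the $Y^m_j$ and $I_j$, $j\le n$. For $\alpha\in(0,1)$, define the stopping time
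\[
\rho=\rho_\alpha=\inf\{n:G_n<\alpha\}.
\]
For large $M$, we have $\rho\le\bar n$, and $G_n\ge\alpha/2$ for $n<\rho+2\ell$.

\subsection{The fate of one training path}

Let $\Bc^m_n$ be the event that $m$ is alive at date $n$ and fails to be used at some later date. The next lemma says that a label quickly either dies or takes over.

\begin{lem}\label{fate}
For all $m,n,r$, we have $\P[\Bc^m_{n+r}|\Fc_n]\le C\theta^r$.
\end{lem}
\begin{proof}
While $m$ is alive, let $O_n=\sum_{m'\ne m}W^{m'}_n/W^m_n$. Condition on $\Fc_n$. The next states are independent, and whatever they are, the probability \eqref{select} is comparable to the share of $W_n^m$ in the total weight. By \eqref{basic} and $K(0)=1$,
\[
\P[I_{n+1}\ne m]\le CO_n,\qquad\P[W^m_{n+1}=0]\ge\frac{c\,O_n}{1+O_n},\qquad\E[O_{n+1};I_{n+1}=m]\le\theta O_n .
\]
Let $\Psi_n=1\wedge\sqrt{O_n/\delta}$ if $m$ is alive, and $\Psi_n=0$ otherwise, with $\delta\le1$. If $O_n\ge\delta$, then $\E[\Psi_{n+1}|\Fc_n]\le1-c\delta/2$. If $O_n<\delta$, then $\E[\Psi_{n+1}|\Fc_n]\le(\sqrt\theta+C\delta)\Psi_n$ by Jensen's inequality. For small $\delta$, $\Psi$ therefore contracts geometrically in conditional mean. Finally, $\P[m\text{ alive at }j,\ I_{j+1}\ne m\,|\Fc_j]\le C\Psi_j$. Sum over $j\ge n+r$, noting that a used label stays alive.
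\end{proof}

Some label is always alive, so $\P[\tau>r+1]\le CM\theta^r$. Thus $\tau$ is finite, and $\tau\le\bar n$ whp. Call $m^*=I_\tau$ the {\it winner}, let $\zeta$ be the first date at which it is used, and define the stopping time
\[
\sigma=\inf\{n>\ell:\ I_{n-\ell}\text{ is alive at }n\}\le\zeta+\ell .
\]
Whp none of the events $\Bc^{I_j}_{j+\ell}$, $j\le\bar n$, occurs, and then $I_{\sigma-\ell}$ is used at all dates after $\sigma$. So
\begin{equation}\label{times}
\sigma=\zeta+\ell\quad\text{and}\quad\zeta\le\tau\le\sigma+1\qquad\text{whp}.
\end{equation}

The {\it reduced run} is the generator built on the first $M-1$ paths. It is independent of $Y^M$. A superscript $-$ denotes evaluation along it, with $L$ and $\ell$ unchanged. Let $\chi_n$ be the probability \eqref{select} of the label $M$, evaluated along the reduced run. Conditionally on not using $M$, the full generator chooses as the reduced one does. We may thus let the full run follow the reduced run until it first uses $M$, which it does at date $n+1$ with conditional probability $\chi_n$. For $\Fc_n$-measurable $U\ge0$,
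\begin{equation}\label{cavity}
\E[U;\ M\text{ fresh at }n]=\E\Big[U^-\prod_{j<n}(1-\chi_j)\Big]\le\E[U^-].
\end{equation}
By symmetry of the labels, the two runs differ by date $\bar n$ with probability at most $\bar n/M$.

Define the shells $\Sc_0=(M/e,\infty)$ and $\Sc_s=(Me^{-s-1},Me^{-s}]$ for $s\ge1$. By Lemma \ref{fixed}(c), along any sequence,
\begin{equation}\label{shell}
M\sum_n\mu[W_n\ge wM]\le\frac Cw,\qquad M\sum_n\E_\mu\Big[1\wedge\frac{W_n}M;\ W_n\in\Sc_s\Big]\le C .
\end{equation}
By \eqref{cavity} and symmetry, these also bound the expectations of the corresponding sums, along $\hat x$, over all pairs $(m,n)$ with $m$ fresh at $n$.

\subsection{The generator before replay}

A {\it splice} is a sequence $(X^{i_1}_1,\dots,X^{i_n}_n)$ with arbitrary labels $i_j$. A label is {\it light} at date $n$ if $W^m_n\le Me^{-\ell}$. We need a truncated law of large numbers, of the kind used in \cite{BKL,BBM}, for all splices at once. The union bound is that of sample compression \cite{LW}.

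Let $\Ec_N\in\Fc_N$ be the event that, along every splice $\bx$ of length $n\le N$,
\[
\Big|\frac1M\sum_{m\text{ light}}W^m_n-G_n\Big|+\int\Big|\frac1M\sum_{m\text{ light}}W^m_n\Gamma(x_n,Y^m_n,z)p(Y^m_n,z)-G_n\gamma(\bx)q(\bx;z)\Big|\nu(\d z)\le Cb_n .
\]

\begin{lem}\label{lln}
For $C$ large, $\Ec=\Ec_{2\bar n}$ satisfies $\P[\Ec^c]\le M^{-2}$ for large $M$.
\end{lem}
\begin{proof}
Fix $i_1,\dots,i_n$ and condition on these paths. They contribute at most $Cne^{-\ell}$ to each sum. The other terms are independent, and both their size and their total variance are at most $Ce^{-\ell}$. By Bernstein's inequality, each sum deviates by more than $1/L$ from its mean with probability at most $2\exp(-ce^\ell/L^2)$. Deviations never exceed $CM$. So by Markov's inequality, the deviation integrated in $z$ exceeds $2/L$ with probability at most $CLM\exp(-ce^\ell/L^2)$. There are only $e^{O(L^2)}$ choices of labels.

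Up to $O(n/M)$, the means have the form $\E_Q[g(Y_n);S_n\le L-\ell]$ with $|g|\le C$. We must compare this with $G_n\E_Qg(Y_n)$. They are equal if $n\le\ell$. Otherwise $S_n-S_{n-\ell}\le C\ell$, and
\[
Q[S_n-S_{n-\ell}<-\ell]\le e^{-\ell}\,\E_\mu W_{n-\ell}=e^{-\ell}.
\]
So the events $\{S_n\le L-\ell\}$, $\{S_n\le L\}$ and $\{S_{n-\ell}\le L\}$ differ by $Q$-probability at most $b_n$. By Lemma \ref{fixed}(a), the last one is independent of $Y_n$ up to an error $C\theta^\ell$.
\end{proof}

We record three consequences, valid on $\Ec_n\cap\{n<\rho+2\ell\}$. First, $\sum_{m<M}W^m_n\ge\alpha M/4$, so
\begin{equation}\label{pick}
\text{the probability \eqref{select} is at most }C_\alpha(1\wedge W^m_n/M).
\end{equation}
The reduced run is a splice, so the same bound holds for $\chi_n$ on $\Ec_n\cap\{n<\rho^-\}$.

Next, let $\Mc$ be $\{1,\dots,M\}$ or $\{1,\dots,M-1\}$. Let $Z_n=M^{-1}\sum_{m\in\Mc}W^m_n\Gamma^m_n$, and let $M\eta$ be the total weight of the labels of $\Mc$ that are not light. The light part of $Z_n$ has conditional variance at most $Ce^{-\ell}$, hence
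\begin{equation}\label{denom}
\E\big[\,|Z_n-G_n\gamma(\hat\bx_n)|\ \big|\Fc_n\big]\le C(b_n+\eta).
\end{equation}
Finally, draw $I\in\Mc$ with probabilities $W^m_n\Gamma^m_n/(MZ_n)$. Replacing $Z_n$ by $G_n\gamma$ changes these probabilities by $|Z_n/(G_n\gamma)-1|$ in total. Therefore
\begin{equation}\label{step}
\big\|{\rm Law}(Y^I_{n+1}|\Fc_n)-q(\hat\bx_n;\cdot)\nu\big\|_{TV}\le C_\alpha(b_n+\eta).
\end{equation}

\begin{lem}\label{before}
Let $H_n=M^{-1}\sum_mW^m_n1\{W^m_n>Me^{-2\ell}\}$. There is a coupling with $\bar x$, not depending on $\alpha$, such that
\[
\E\sum_{n<\sigma\wedge\rho}(1\wedge H_n)\le C_\alpha\ell^2,\qquad\E\,\#\{n\le\sigma\wedge\rho:\hat x_n\ne\bar x_n\}\le C_\alpha\ell^2 .
\]
\end{lem}
\begin{proof}
Fresh labels contribute at most $C\ell$ to the first expectation, by \eqref{shell}. Suppose that a label which is not fresh contributes to $H_n$, with $n<\sigma$. It was then first used at a date $j+1\in(n-\ell,n]$, and $W^m_j>Me^{-C\ell}$. By \eqref{pick} and \eqref{shell}, the expected number of such first uses with $j<\rho$ is at most $C_\alpha\ell$. Each accounts for at most $\ell$ dates.

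For the second bound, start $\bar x$ from an independent stationary past, and couple $\bar x_{n+1}$ maximally with $\hat x_{n+1}$ given the joint past. Let $r_n$ be the length of the current run of agreements. For $n<\rho$, \eqref{step} bounds the conditional probability of a disagreement by $\epsilon_{r_n}+\delta_n$, where $\delta_n=C_\alpha(b_n+1\wedge H_n)+1_{\Ec_n^c}$. The bounded decreasing function
\[
g(r)=\frac{1-\prod_{j\ge r}(1-\epsilon_j)}{\prod_{j\ge0}(1-\epsilon_j)}\qquad\text{solves}\qquad g(r)=\epsilon_r(1+g(0))+(1-\epsilon_r)g(r+1).
\]
So $1\{\hat x_{n+1}\ne\bar x_{n+1}\}+g(r_{n+1})$ has conditional mean at most $g(r_n)+C\delta_n$. Sum over $n<\sigma\wedge\rho$, and use \eqref{G} and the first bound.
\end{proof}

\subsection{The hazard rate}

We first show that the winner has weight of order $M$ when it is first used.

\begin{lem}\label{entrance}
We have
\[
\limsup_M\P\big[\zeta\le\rho,\ |\ln(W^{m^*}_{\zeta-1}/M)|>R\big]\le C_\alpha\theta^R,\qquad\lim_{\alpha\uparrow1}\limsup_M\P[\zeta\le\rho_\alpha]=0 .
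\]
\end{lem}
\begin{proof}
By \eqref{shell}, some fresh label exceeds $Me^R$ with probability at most $Ce^{-R}$. Now consider a first use of a label $m$ at a date $n+1\le\rho$, with $W^m_n\in\Sc_s$ and $\Ec_n$ holding. By \eqref{pick} and \eqref{shell}, the expected number of these is at most $C_\alpha$ for each $s$. Let $j=\lfloor cs\rfloor\wedge\ell$, with $c$ small. If $m$ wins, then either $\Bc^m_{n+1+j}$ occurs or $I_{n+2+j}=m$. By Lemma \ref{fate} and \eqref{pick}, the probability given $\Fc_{n+1}$ that $m$ wins and $\Ec$ holds is at most
\[
C\theta^j+C_\alpha C^{j+1}e^{-s}\le C_\alpha\theta^{s\wedge\ell},
\]
with a new $\theta$. The shells $R-1\le s\le\ell$ thus contribute $C_\alpha\theta^R$. The shells $s>\ell$ contribute $C_\alpha\bar n\theta^\ell=o(1)$, since there are at most $\bar n$ first uses.

For $\alpha\ge1/2$, apply this with $\rho_{1/2}\ge\rho_\alpha$. It remains to bound the expected number of pairs $(m,n)$ with $n<\rho_\alpha$, $m$ fresh at $n$ and $W^m_n\ge Me^{-R}$. Use \eqref{cavity}, and then Lemma \ref{fixed}(c),(d) along the reduced run stopped at date $\rho^-_\alpha-1$, where $G^-\ge\alpha$. We get $\P[\zeta\le\rho_\alpha]\le C\theta^R+Ce^R(1-\alpha)+o(1)$. Let $\alpha\uparrow1$, then $R\to\infty$.
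\end{proof}

Set $n_*=L/\lambda$ and $n_0=\lfloor n_*-L^{3/4}\rfloor$.

\begin{prop}\label{hazard}
Fix $\alpha$ and $C_2$. Let $f_n:D^n\to[0,1]$, possibly depending on $M$. Suppose that, along any sequence, $f_n$ vanishes unless $n_0\le n<\rho$, and is nonzero for at most $C_2\sqrt L$ dates. Then
\[
\limsup_M\Big|\sum_n\E[f_n;\zeta=n+1]-\sum_n\E\Big[f_n\frac{\Phi'(u_n)}{G_n\sqrt{V_n}}\psi_{R,r}(\hat\bx_n);\ \sigma>n\Big]\Big|\le\varepsilon_\alpha(R,r),
\]
where $\lim_{R\to\infty}\limsup_{r\to\infty}\varepsilon_\alpha(R,r)=0$.
\end{prop}
\begin{proof}
{\it Step 1: symmetry.} In the term of index $n$, write
\[
w_j=\frac{W^M_j}{MG_n}\quad\text{for all }j,\qquad U_n=\P[I_{n+1}=M,\ W^M_{n+r}>0\,|\Fc_n].
\]
These $w_j$ obey the recursion in \eqref{tagged}. By \eqref{times}, we may insert the event $\{\sigma>n\}$ in the first sum. By symmetry, we may take $m^*=M$ and multiply by $M$. Imposing $|\ln w_n|\le R$ costs $C_\alpha\theta^R+o(1)$, by Lemma \ref{entrance}. Replacing ``$M$ wins'' by ``$M$ is alive at $n+r$'' then costs $C_\alpha e^R\theta^r$, by Lemma \ref{fate} and \eqref{shell}. We are left with
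\begin{equation}\label{sum}
M\sum_n\E\big[f_nU_n;\ \sigma>n,\ |\ln w_n|\le R,\ M\text{ fresh at }n\big].
\end{equation}
Given the reduced run and its data, Lemma \ref{fixed}(d) shows that $M\mu[|\ln w_n^-|\le R]\le C_{\alpha,R}/\sqrt L$ for $n_0\le n<\rho^-$. By \eqref{cavity}, two operations therefore change \eqref{sum} by $o(1)$: altering the integrand by a uniform $o(1)$, and discarding a set of dates of expected size $o(\sqrt L)$ determined by the reduced run and its data. The event $\Ec^c$ costs at most $M\bar n\,\P[\Ec^c]=o(1)$.

{\it Step 2: calm dates.} Take $\Mc=\{1,\dots,M-1\}$ in the definition of $Z_j$. Call $n$ {\it calm} if the labels in $\Mc$ contribute at most $1/\ell$ to $H_n$, and $|Z_j-G_j\gamma(\hat\bx_j)|\le1/\ell$ for $n-r\le j<n$. By Lemma \ref{before}, \eqref{denom} and Markov's inequality, the expected number of dates in $[n_0,\sigma\wedge\rho)$ that are not calm is at most $C_\alpha r\ell^3=o(\sqrt L)$. The same holds for the reduced run, which coincides with the full one up to date $\bar n$ except with probability $\bar n/M$. We keep only calm dates.

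{\it Step 3: the future.} Let $n$ be calm and $n\le j<n+r$. Whatever is generated after $n$, a label that is not light at $j$ had weight above $Me^{-2\ell}$ at $n$. So at date $j$ we have $\eta\le C^r/\ell$, and $G_j=G_n+o(1)$ by \eqref{G}. The step from $j$ to $j+1$ can be performed as follows: draw $I\in\Mc$ as in \eqref{step}, and use $M$ instead of $I$ with probability
\begin{equation}\label{odds}
\frac{w_j\Gamma^M_j}{Z_j/G_n+w_j\Gamma^M_j}.
\end{equation}
Given $\Fc_j$, the pair $(Z_j,Y^I_{j+1})$ is independent of $Y^M_{j+1}$. By \eqref{denom} and \eqref{step}, on $\Ec_j$ the conditional law of $(Y^M_{j+1},1\{I_{j+1}=M\},\hat x_{j+1})$ is within $o(1)$ of a step of the tagged process. Iterating $r$ times,
\[
U_n=U^*(\hat\bx_n,Y^M_n,w_n)+o(1)+O(\P[\Ec^c|\Fc_n]),
\]
where $U^*(\bx,y,w)$ is the probability that the tagged path started from $(\bx,y,w)$ is used at date $1$ and has $w_r>0$.

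{\it Step 4: the past.} Replace $U_n$ by $U^*$, and apply the equality in \eqref{cavity}. Everything is now evaluated along the reduced run, with the factor $\prod_{j<n}(1-\chi_j)$. By \eqref{pick}, dropping the factors with $j<n-r$ costs at most
\[
C_\alpha\sup_x\ M\sum_j\sum_{n>j+r}\E_\mu\Big[1\wedge\frac{W_j}M;\ W_n\ge\alpha e^{-R}M\Big]+o(1).
\]
If $W_j\in\Sc_s$, the event forces $n-j\ge cs-C_{\alpha,R}$, and it has conditional probability at most $\theta^{n-j}$. By \eqref{shell}, the cost is at most $C_{\alpha,R}\sum_s\theta^{r\vee cs}+o(1)$, and this series tends to $0$ as $r\to\infty$. For $n-r\le j<n$, $\chi_j$ is given by \eqref{odds}. By calmness it differs by $o(1)$ from the $\chi^*_j$ of \eqref{tagged}.

{\it Step 5: integration over $Y^M$.} Given the reduced run and its data, the integrand is now a function $g\in[0,1]$ of $w_n$ and $Y^M_{n-r},\dots,Y^M_n$, which vanishes for $|\ln w_n|>R$. We have
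\[
M\,\E_\mu[g]=G_n^{-1}\,\E_Q[g/w_n],\qquad\ln w_n=S_n-L-\ln G_n .
\]
By Lemma \ref{fixed}(d) and the change of variable $w=e^s$, this equals
\[
\frac{\Phi'(u_n)}{G_n\sqrt{V_n}}\,\psi_{R,r}(\bx_n^-)+o(L^{-1/2}).
\]
Each such term is $O(L^{-1/2})$. At a cost $o(1)$, we may therefore restore the dates that are not calm and return to the full run.
\end{proof}

\subsection{End of the proof of Theorem \ref{main}}

\paragraph{A linear clock.} Define
\[
\xi_M=\frac{A_{n_0}(\hat\bx_{n_0})-\lambda n_0}{\sqrt{n_*}},\qquad\vartheta_n=\frac{\lambda n-L+\sqrt{n_*}\,\xi_M}{\sqrt{vn_*}},\qquad\Theta_M=\vartheta_{\zeta-1}.
\]
By Lemma \ref{fixed}(a) and \eqref{basic}, $\psi_{R,r}$ changes by at most $C_{R,r}\theta^j$ between pasts that share their last $j$ entries. Whp there are at most $\ell^3$ disagreements in Lemma \ref{before}, and no deviation with $u=\ell$ occurs in \eqref{azuma} for $0\le j<n\le\bar n$. Hence, whp, for all $0\le j<n\le\sigma\wedge\rho$,
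\begin{equation}\label{lin}
A_n-A_j=\lambda(n-j)+O\big(\ell\sqrt{n-j}+\ell^3\big).
\end{equation}
The same holds for $V_n-V_j$ with slope $v$. When $j\ge r$, it also holds for $\sum_{j<i\le n}\psi_{R,r}(\hat\bx_i)$ with slope $\lambda\kappa_{R,r}$.

By \eqref{G}, it follows that whp $G_n=1-o(1)$ for $n\le n_0\wedge\sigma\wedge\rho$, and $\sigma\wedge\rho\le\lceil n_*+L^{3/4}\rceil$. Since $\ell L^{3/8}=o(\sqrt L)$, whp we also have, uniformly for $n_0\le n\le\sigma\wedge\rho$,
\begin{equation}\label{clock}
V_n\sim vn_*,\qquad G_n=\bar\Phi(\vartheta_n)+o(1),\qquad\Phi'(u_n)=\Phi'(\vartheta_n)+o(1).
\end{equation}
On $\{\zeta>\rho_\alpha\}$, whp, we thus have $n_0<\rho_\alpha<\sigma$ and $\bar\Phi(\Theta_M)\le\alpha+o(1)$. Letting $\alpha\uparrow1$ in Lemma \ref{entrance}, we find that $\Theta_M$ is tight from below, and that $\sigma\wedge\rho>n_0$ whp. By Lemma \ref{before} and \eqref{envclt}, $\xi_M\Rightarrow\sqrt{\tilde v}\mathcal N$.

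\paragraph{Proof of (i) and (iii).} Let $(\xi,\Theta)$ be a subsequential limit of $(\xi_M,\Theta_M)$ in $\R\times(-\infty,\infty]$. For a continuous $f:\R\to[0,1]$, set $P_f(t)=\E[f(\xi);\Theta>t]$. Take $s<t$ that are not atoms of $\Theta$, and $\alpha<\bar\Phi(t)$. Apply Proposition \ref{hazard} with
\[
f_n=f(\xi_M)\,1\{s<\vartheta_n\le t,\ n_0\le n<\rho\}.
\]
For $n<\sigma$, the condition $n_0\le n<\rho$ is whp implied by $s<\vartheta_n\le t$. This follows from $\vartheta_{n_0}\to-\infty$ and from \eqref{clock} at date $\rho$. So the first sum tends to $P_f(s)-P_f(t)$.

The clock $\vartheta$ has mesh $\lambda/\sqrt{vn_*}$. By \eqref{clock}, summation by parts with the analogue of \eqref{lin} for $\psi_{R,r}$, and \eqref{times}, the second sum before taking expectations is whp
\[
\kappa_{R,r}\,f(\xi_M)\int_s^t\frac{\Phi'(u)}{\bar\Phi(u)}1\{\Theta_M>u\}\,\d u+o(1).
\]
It is also bounded. Therefore
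\[
\Big|P_f(s)-P_f(t)-\kappa_{R,r}\int_s^t\frac{\Phi'(u)}{\bar\Phi(u)}P_f(u)\,\d u\Big|\le\varepsilon_\alpha(R,r).
\]
For $f=1$ and $s$ negative enough the integral is positive, so $\kappa<\infty$. Let $r\to\infty$, then $R\to\infty$. The resulting identity extends to all $s<t$ by right continuity, and its solution is
\[
P_f(t)=\E[f(\xi)]\,\bar\Phi(t)^\kappa .
\]

To see that $\kappa>0$, note that $\E_{Q^{\bx_n}}[W_j/W_n]=\E_\mu[W_j;W_n>0]\le\theta^{n-j}$. In the tagged process, with Fatou's lemma for infinite pasts, this gives
\begin{equation}\label{pastw}
\E\,w_j\le w\,\theta^{|j|},\qquad j<0,
\end{equation}
with the $\theta$ of \eqref{basic}. So $\prod_{j<0}(1-\chi_j^*)>0$ almost surely. Each use multiplies $w_j$ by at least $1/\theta$, so the tagged path is used at all dates $j\ge1$ with probability at least $\prod_{j\ge0}(1+C\theta^j/w)^{-1}>0$.

Thus $\Theta$ is finite, independent of $\xi$, and has the stated law. By \eqref{times}, $(\lambda\tau-L)/\sqrt{n_*}=\sqrt v\,\Theta_M-\xi_M+o(1)$ whp, which proves (i). By \eqref{clock},
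\begin{equation}\label{late}
\limsup_M\P[\sigma>\rho_\alpha]\le\P[\bar\Phi(\Theta)\le\alpha]=\alpha^\kappa .
\end{equation}
Together with Lemma \ref{before} and \eqref{times}, this gives (iii).

\paragraph{Proof of (ii).} For a date $N=N(M)$, let $g$ be the probability of $\{\sigma\le N\wedge\rho\}$ given the training set, and let $g^-$ be its analogue for the reduced run. By (i), \eqref{times}, \eqref{late} and the continuity of the limit law, it suffices to show that $\Var g\to0$ for each $\alpha$.

The difference $|g-g^-|$ is at most the conditional mean of $\sum_{n<\rho^-}\chi_n$. Let $x,x'$ be two reduced runs, independent given the data, and let $W,W'$ be the weights of $Y^M$ along them. The Efron--Stein inequality and \eqref{pick} give
\[
\Var g\le M\,\E(g-g^-)^2\le M\P[\Ec^c]+C_\alpha\sum_{n,n'\le\bar n}M\,\E\Big[\Big(1\wedge\frac{W_n}M\Big)\Big(1\wedge\frac{W'_{n'}}M\Big)\Big].
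\]
Both weights have mean one given $x,x'$. A term with $n\wedge n'\le c_1L$ is therefore at most $M^{-1/2}$. Any other term is at most the probability that $|x_j-x_j'|<2h$ for all $j\le c_1L$. On $\Ec_j$, with $j\le c_1L$, no label holds more than a share $CM^{-1/2}$ of the weight. Since $\operatorname{diam}(D)>2h$, the two runs then use distinct labels with values more than $2h$ apart, with conditional probability at least $c$. So these terms are at most $C(1-c)^{c_1L}+\P[\Ec^c]$, and $\Var g=O(L^2M^{-c})$. \qed

\section{The exponent $\kappa$}

Let $B=1/\bar k(\bar x_{\le0};\bar x_1)$. This is the factor gained by a path that matches the output exactly. Set $\Lambda=\E\ln B$. The formula for $a$ in Lemma \ref{fixed} gives
\begin{equation}\label{gap}
\Lambda-\lambda=\E\,\E_{Q^{\bar x}}\big[-\ln k(\bar x_0,Y_0)\big]>0 .
\end{equation}

\subsection{Small bandwidth}

\begin{prop}
Fix the data law, $\Delta$ and $\beta$. For either drift, as $h\to0$,
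\[
\lambda=d\ln(1/h)+O(1),\qquad\kappa\ge1+\frac c{\ln(1/h)} .
\]
In particular, the limit in Theorem \ref{main} is not Gaussian for any sufficiently small $h$.
\end{prop}
\begin{proof}
In this proof, constants do not depend on $h$. By (H) and the cone condition, $\bar k$ is of order $h^d$, and \eqref{basic} holds with $\theta=Ch^d$. The law of $Y_0$ under $Q^{\bar x}$ is comparable to $h^{-d}k(\bar x_0,\cdot)\nu$, so \eqref{gap} lies in $[c,C]$. This proves the first claim.

For the second, restrict the integral defining $\lambda\kappa$ to $w\in[h^{d+1/2},h^{-1/2}]$. We have $\Gamma(x,y,z)=1+O(h)$ whenever $k(x,y)>0$. Hence $\gamma=1+O(h)$, $\chi^*_j=(1+O(h))\,w_j/(1+w_j)$, and the density of $Y_1$ in the tagged process is $(1+O(h))\,q$. By \eqref{pastw}, replacing the product over $j<0$ by $1$ changes the integral by at most $\int Cwh^d\,\d w/w^2=o(1)$.

The tagged path is used at dates $1$ and $2$ with probability $(1+O(h))\frac w{1+w}\E\frac{wB}{1+wB}$, on average over the past. After $j$ consecutive uses, $w_j\ge w(ch^{-d})^j$. So it is then used at all later dates with conditional probability at least $1-C\sqrt h$. Therefore
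\[
\lambda\kappa\ge(1-C\sqrt h)\,\E\int_{h^{d+1/2}}^{h^{-1/2}}\frac{B\,\d w}{(1+w)(1+wB)}-o(1).
\]
The integral over $(0,\infty)$ equals $B\ln B/(B-1)$, and the omitted parts are $O(\sqrt h)$. Thus $\lambda\kappa\ge\Lambda-o(1)\ge\lambda+c$. We conclude by Remark \ref{nongauss}.
\end{proof}

\subsection{Independent observations}

Suppose that the $Y_n$ are i.i.d.\ with law $\nu$, and take the plug-in drift. Then $\gamma=q=1$, the chain $\bar x$ is i.i.d.\ with the marginal law of the data, and $\bar k(x)=\int k(x,y)\nu(\d y)$ does not depend on the past. The constants $\lambda$ and $\Lambda$ are the averages over $x$ of two divergences of $k(x,\cdot)\nu/\bar k(x)$ from $\nu$: the relative entropy and the R\'enyi divergence of order $\infty$.

\begin{prop}
In this case $\kappa=\Lambda/\lambda>1$, for every $h$ allowed by {\rm(H)}.
\end{prop}
\begin{proof}
Averaged over $\bar x$, the tagged weight is a Markov chain. From $w$, a use has probability $w/(1+w)$ and leads to $wB$. A non-use leads to $w\omega$, where $\omega=k(\bar x_1,Y)/\bar k(\bar x_1)$, with $Y\sim\nu$ independent of $\bar x_1$. Here $\E\omega=1$. The size-biased version $\tilde\omega$ of $\omega$ satisfies $\E\ln\tilde\omega=\lambda$, and can be coupled with $B$ so that $\tilde\omega\le B$.

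Multiplication by $B$ preserves $\d w/w$, and multiplication by $\omega$ preserves $\d w/w^2$ on $(0,\infty)$. Hence their sum $(1+w)\,\d w/w^2$ is invariant for the chain on $(0,\infty)$. The reversed chain goes from $w$ to $w/B$ (a use) with probability $w/(1+w)$, and to $w/\tilde\omega$ otherwise. Give $w_0$ this invariant measure, run the chain in both directions, and discard the paths that hit $0$. This defines a shift-invariant $\sigma$-finite measure $\mathbb M$.

Almost every path has a first use, because the reversed chain tends to $0$ exponentially fast. It also has a last non-use, because each non-use leads to $0$ with probability at least $c$. Splitting according to the difference between these two dates, and shifting, we obtain
\[
\mathbb M[\text{first use at date }1]=\mathbb M[\text{last non-use at date }0].
\]
On the left, the absence of uses up to date $0$ gives the factor $\prod_{j\le0}(1+w_j)^{-1}$, along a past whose ratios $w_j/w_{j-1}$ are i.i.d.\ copies of $\tilde\omega$. The factor $j=0$ cancels $1+w$, and we recognize $\lambda\kappa$ from \eqref{kappa}.

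The right side is $\int g(w)\,\d w/w^2$, where $g(w)$ is the probability of being used at all dates $j\ge1$. This function increases from $0$ to $1$ and satisfies $g(w)=\frac w{1+w}\E g(wB)$. By Frullani's integral,
\[
\lambda\kappa=\E\int_0^\infty\big(g(wB)-g(w)\big)\frac{\d w}w=\E\ln B=\Lambda.\qedhere
\]
\end{proof}

\section{Further bounds and the GARCH model}\label{sec:garch}

Theorem \ref{main} is asymptotic, and (H) excludes unbounded data. The following cruder bound has neither restriction. Let $\pi(r)$ be an upper bound, valid at all dates, for the conditional probability given the past that the next observation falls in a given ball of radius $r$.

\begin{prop}
With probability at least $1-\binom M2\pi(2h)^n$, the training set is such that along every sequence $\bx_n$ at most one label is alive at date $n$. Every run then has $\tau\le n$. For the plug-in drift, moreover, $\P[\tau>n]\le(M-1)\pi(h)^n$.
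\end{prop}
\begin{proof}
Two paths alive at date $n$ are within $2h$ of each other at dates $1,\dots,n$. For a given pair, this has probability at most $\pi(2h)^n$. For the plug-in drift, $I_{n+1}$ is independent of the next observations given the past, and each other alive label survives with probability at most $\pi(h)$. So the number of alive labels, minus one, contracts in mean by $\pi(h)$ at each date.
\end{proof}

The first assertion holds for every $\bx_n$, so it also applies to the Euler scheme. From date $n$ on, \eqref{drift} is either $0/0$ or the drift of a Brownian bridge towards one and the same training path.

The GARCH experiment of \cite{HHP} has $M=1000$, $N=60$ and $h=0.2$. The conditional laws are Gaussian with variance at least $5\times0.1$, reading the stated noise law $\mathcal N(0,0.1)$ as having variance $0.1$. We can thus take $\pi(2h)=0.429$ and $\pi(h)=0.223$. For at least $99\%$ of training sets, every output of the exact diffusion coincides with a single training path at all dates from $21$ to $60$. With the plug-in drift, an output does so from date $8$ with probability at least $0.99$.

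\end{document}
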